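# Tight Regret Bounds in Multi-agent Multi-armed Bandit on Every Network and at Every Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-agent Multi-armed Bandit, $M$ clients on a graph observe different local rewards and seek the arm, among $K$, that is best on average. Known regret lower bounds either ignore the graph or use only the distances in specially chosen graphs. We determine the minimax regret for stochastic rewards, up to logarithmic factors, on every connected graph with arbitrary link capacities, from one bit per round to unlimited. Over $T$ rounds it is $\min\{T,\sqrt{KT/M}\}+\Lambda$. Here $\Lambda$ is an explicit network parameter: the largest $k$-median cost, divided by $\sqrt k$, that can be produced by delaying $kK$ bits of traffic. The lower bound holds for arbitrary policies and message encodings. The matching policy also has logarithmic instance-dependent regret, with a network term that stays bounded as $T$ grows. Diameter and sparsest cut together do not determine the regret. The same parameter governs adversarial rewards with full information.

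## 1 Introduction

In Multi-armed Bandit (MAB), a player repeatedly pulls one of $K$ arms and is compared with the best fixed arm. Lower bounds on this regret tell us when an algorithm can no longer be improved. For one player they are of order $\log T$ on a fixed instance (Lai and Robbins 1985) and $\sqrt{KT}$ in the worst case (Auer et al. 2002).

Multi-agent MAB places $M$ clients on a graph. Each client has its own reward distributions, and an arm is judged by its average over all clients, so communication is indispensable. Gossip algorithms attain logarithmic regret on fixed and random graphs (Zhu et al. 2021; Xu and Klabjan 2023b). The basic question is how much regret a given network forces.

Xu and Klabjan (2023a) began a systematic study of this question. They give stochastic lower bounds of order $\log T$ and $\sqrt T$ for connected graphs and of order $T$ for disconnected ones. These bounds do not distinguish one connected graph from another. Their adversarial $T^{2/3}$ construction lets the graph grow with $T$. For adversarial rewards on a fixed graph, Qiu, Zhang and Cesa-Bianchi (2026) improve on Yi and Vojnović (2023) and obtain $\tilde O(\sqrt{(\rho^{-1/2}+K/M)T})$, where $\rho$ is the spectral gap. This is tight on particular graphs.

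The graph-dependent lower bounds in these papers place two groups of clients far apart, so they measure distance. They cannot detect a bottleneck, because the model lets one edge carry all $K$ estimates in every round.

A separate line of research limits communication. When all clients have the same rewards, short messages suffice (Wang et al. 2020; Barnea, Lancewicki and Mansour 2024). For heterogeneous data, Woodruff and Zhou (2026) study the total communication of distributed experts, Yang et al. (2026) study online convex optimization with compressed gossip, and Tyurin (2026) studies decentralized optimization under bandwidth constraints. To our knowledge, the regret of multi-agent MAB on a given network with finite links has remained unknown.

We make the following contributions.

- We determine the stochastic minimax regret, up to logarithmic factors, for every connected graph, all capacities, and all $K$ and $T$ (Theorem 3). Unlimited messages and a central server are special cases.
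- We give a single policy that attains this rate and also has logarithmic instance-dependent regret (Theorem 2).
- We evaluate the rate on standard networks, and show that it can exceed what distances and single cuts predict by a polynomial factor (Theorem 4).
- We determine the adversarial full-information regret on every such network, up to logarithmic factors (Theorem 5).

Several tools are borrowed. Our slowdowns are the moving cuts of Haeupler, Wajc and Zuzic (2020, 2021), who relate them to routing by duality. Their simulation argument builds on Das Sarma et al. (2012). Chattopadhyay et al. (2017) prove topology-dependent round bounds for computing functions exactly. We also use the hide-and-seek problem of Shamir (2014) and Braverman et al. (2016), ball growing (Leighton and Rao 1999), random delays (Leighton, Maggs and Rao 1994), and arm elimination (Even-Dar, Mannor and Mansour 2006). The new ingredients are the parameter $\Lambda$, its conversion into a many-player hard instance, and the sampling scheme that matches it.

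Section 2 sets up the problem, Section 3 presents the bounds, and Section 4 concludes. Deferred proofs are in the Appendix.

## 2 Problem Formulation

The clients are the vertices of a connected undirected graph $G=(V,E)$, with $|V|=M\ge2$ and diameter $D$. Edge $e$ has capacity $c_e\in\{1,2,\dots,\infty\}$. There are $K\ge2$ arms.

In round $s\le T$, client $m$ pulls an arm $a_s^m$ and observes its local reward. It then sends exactly $c_e$ bits along each incident edge $e$, and these arrive before the next round. An edge of infinite capacity carries any message. Clients know $G$, the capacities, $K$ and $T$. They share a random seed, and their computation is unrestricted.

The rewards $r_i^m(s)\in[0,1]$ are independent across clients and i.i.d. across rounds, with means $\mu_i^m$. Let $\mu_i=\frac1M\sum_m\mu_i^m$, let $i^*$ maximize $\mu_i$, and let $\Delta_i=\mu_{i^*}-\mu_i$. As in the proofs of Xu and Klabjan (2023a), each pull is charged its global gap:
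$$R_T^\pi=\frac1M\sum_{m\in V}\sum_{s=1}^T \mathbb E\,\Delta_{a_s^m}.$$
Let $R_T^B$ be the infimum over policies of the supremum over instances. Define $R_T^F$ in the same way for full information, where each client sees its own rewards of all arms. Clearly $R_T^F\le R_T^B$.

We now define the network parameter. A *slowdown* is a vector $x\in\mathbb Z_{\ge0}^E$. Its cost is $\mathrm{cost}(x)=\sum_e c_ex_e$, with $\infty\cdot0=0$. This is the traffic held back by delaying each edge $e$ for $x_e$ rounds. Let $d_x$ be the shortest-path metric with edge lengths $1+x_e$. Put
$$\mathrm{med}_k(x)=\min_{Z\subseteq V,\;1\le|Z|\le k}\ \frac1M\sum_{m\in V}\min\{T,d_x(m,Z)\},$$
$$\Lambda=\max_{k\ge1}\ \max_{\mathrm{cost}(x)\le kK}\ \frac{\mathrm{med}_k(x)}{\sqrt k}.\tag{1}$$

The maximum is attained at some $k<M$, where all distances are at most $M+kK\le2KM$. Hence $\frac12\le\Lambda\le\min\{T,2KM\}$. Also, $\Lambda$ is nondecreasing in $T$. For an integer $N\ge1$, the slowdown $x'=\lfloor x/N\rfloor$ satisfies
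$$\mathrm{cost}(x')\le \mathrm{cost}(x)/N,\qquad d_{x'}\ge d_x/N.\tag{2}$$

We write $L=\lceil\log_2(4KM)\rceil$ and $L_T=\lceil\log_2(4KMT)\rceil$. All hidden constants are universal, and a tilde hides powers of $L_T$.

## 3 Lower Bound Analyses and Their Tightness

We start with full information, which isolates the cost of the network.

**Theorem 1.** *On every network, $R_T^F=\Omega(\Lambda/L^4)$. This holds for deterministic rewards that are constant in time, even if each client is told its own rewards in advance.*

The proof uses three lemmas. In a *blackboard protocol*, players with private inputs and a public seed write bits on a common board, in an order that does not depend on the inputs.

**Lemma 1.** *Let $S_1,\dots,S_n\subseteq V$ have pairwise $d_x$-distance at least $\sigma\in(0,T]$, and let $t=\lceil\sigma/2\rceil$. Suppose player $j$ knows the deterministic rewards in $S_j$, and all other rewards are zero. The clients can be assigned to the players so that the following holds. For any policy, a blackboard protocol with at most $2\,\mathrm{cost}(x)$ bits lets each player compute the first $t$ pulls of its clients.*

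*Proof.* Include all random coins in the seed. The state of a client in round $s$ consists of its reward vector and the messages it received earlier. The state determines its pull and its outgoing messages.

Let $A_j(s)=\{m:d_x(m,S_j)\le s-1\}$. The sets $A_j(t)$ are disjoint because $2(t-1)<\sigma$. We maintain the invariant that, in round $s$, player $j$ knows the states in $A_j(s)$, and everyone knows the states outside $\bigcup_jA_j(s)$. This holds for $s=1$.

In round $s<t$, player $j$ writes every message sent from a client $u\in A_j(s)$ to a client $v\notin A_j(s+1)$. A message that is not written either has a sender with public state, or has its sender in $A_j(s)$ and its receiver in $A_j(s+1)$ for the same $j$. The invariant is therefore preserved.

For a direction $(u,v)$ of an edge $e$, the player $j$ is determined by $u$. The message is written only when
$$d_x(u,S_j)+1\le s\le d_x(v,S_j)-1,$$
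which happens in at most $x_e$ rounds. This gives the bound on the number of bits. Assign $A_j(t)$ to player $j$ and the remaining clients to player 1. ∎

Below, a ball of radius $r$ is a set $\{m:d_x(m,v)<r\}$.

**Lemma 2.** *For $U\subseteq V$ and $r>0$, there are subsets of $U$ that each lie in a ball of radius $r$, have pairwise distance greater than $r/L$, and together cover at least half of $U$.*

*Proof.* Pick a remaining point $v$, and let $Q_h$ be the set of remaining points at distance at most $hr/L$ from it. Take the least $h\ge0$ with $|Q_{h+1}|\le2|Q_h|$. Then $h\le\log_2M<L$. Output $Q_h$, delete $Q_{h+1}$, and repeat. ∎

**Lemma 3.** *(a) Player $j$ holds row $j$ of a random $n\times K$ binary matrix $X$ with independent entries. Under $P_i$, the entries of column $i$ have mean $\frac12+\theta$, where $0<\theta\le\frac14$, and all other entries have mean $\frac12$. If a $b$-bit blackboard transcript and the seed determine an index $\hat\imath$, then*
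$$\frac1K\sum_iP_i(\hat\imath=i)\le\frac1K+\sqrt{3\theta^2b/K}.$$

*(b) There is a universal $c_0>0$ with the following property. Two players hold sets $X_1,X_2\subseteq[K]$ and exchange at most $c_0K$ bits, and a specified player outputs an index. Then for some inputs with $|X_1\cap X_2|=1$, the output misses the common element with probability at least $1/3$.*

*Proof.* (a) Fix the seed, and let $P_0$ make all entries fair. The inputs that produce a given transcript $\Pi$ form a product set over the players. Hence
$$\frac{P_i(\Pi)}{P_0(\Pi)}=\prod_j(1+2\theta u_{ji}),\qquad u_{ji}=\mathbb E_0[2X_{ji}-1\mid\Pi].$$
We have $\mathbb E_0u_{ji}=0$, and $-\ln(1+y)\le-y+y^2$ for $|y|\le\frac12$. So the transcript laws satisfy
$$\mathrm{KL}(P_0\|P_i)\le4\theta^2\sum_j\mathbb E_0u_{ji}^2.$$
Pinsker's inequality gives $\mathbb E_0u_{ji}^2\le2I(X_{ji};\Pi)$, with mutual information taken under $P_0$. By independence, $\sum_{j,i}I(X_{ji};\Pi)\le I(X;\Pi)\le b\ln2$. Thus $\sum_i\mathrm{KL}(P_0\|P_i)\le6\theta^2b$. The claim follows from Pinsker's and Jensen's inequalities.

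(b) Distinguishing $|X_1\cap X_2|=0$ from $|X_1\cap X_2|=1$ with public coins and error $1/3$ requires $\Omega(K)$ bits (Razborov 1992). A proposed common element can be verified with $\lceil\log_2K\rceil+2$ bits. This proves the claim for $K$ at least some constant $K_0$.

For $K<K_0$, take $c_0<1/K_0$, so that nothing is communicated. Give the specified player $\{1,2\}$ and the other player either $\{1\}$ or $\{2\}$. ∎

*Proof of Theorem 1.* Let $k<M$ and $x$ attain (1). Put $\zeta=\mathrm{med}_k(x)=\sqrt k\,\Lambda$ and $N=2400L^3$. Let $\mathcal R$ be the set of powers of two in $[1,\min\{T,2KM\}]$. Then $|\mathcal R|\le L$, and every $d_x$-distance $d$ satisfies
$$\min\{T,d\}\le\sum_{r\in\mathcal R}2r\,\mathbf 1\{d\ge r\}.\tag{3}$$

**Case $k\ge N$.** We first find many well-separated small groups. Let $\beta=L^2/k$. For each $r\in\mathcal R$, start from $U_r=V$. While $U_r$ is nonempty and some ball of radius $r$ contains at least a $\beta$ fraction of it, delete that ball from $U_r$ and record its center. This takes at most $1+(\ln M)/\beta\le L/\beta$ steps.

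Let $Z$ consist of all recorded centers, or of one arbitrary vertex if there are none. Then $|Z|\le L^2/\beta=k$, and $d_x(m,Z)\ge r$ implies $m\in U_r$. By (3) and the definition of $\zeta$, some $r$ satisfies $r|U_r|/M\ge\zeta/(2L)$.

Apply Lemma 2 to this $U_r$ to obtain $S_1,\dots,S_n$. Write $f_j=|S_j|/M$ and $f=\sum_jf_j$. The stopping rule gives $|S_j|<\beta|U_r|$, so
$$fr\ge\frac{\zeta}{4L},\qquad\sum_jf_j^2\le2\beta f^2 .$$

Give arm $i$ the reward $X_{ji}$ at every client of $S_j$, and zero at all other clients. Then $\mu_i=\sum_jf_jX_{ji}$. Draw $i$ uniformly and draw $X$ from $P_i$, with $\theta^2=16\beta L=16L^3/k\le1/150$.

By Hoeffding's inequality, a one-sided deviation of $\theta f/4$ in a given global mean has probability at most $e^{-\theta^2/(16\beta)}=e^{-L}\le1/(8K)$. So with probability at least $7/8$, every arm other than $i$ has gap at least $\theta f/2$.

By (2), Lemma 1 applies to $\lfloor x/N\rfloor$ with $\sigma=r/(LN)$. Use the seed to pick a uniform client and a uniform round among the first $t$, and let the responsible player write that pull $\hat\imath$. The protocol uses $b\le2kK/N+K\le3kK/N$ bits, so $3\theta^2b/K\le1/16$.

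By Lemma 3(a), $\hat\imath\ne i$ with probability at least $1/4$. Hence $\Delta_{\hat\imath}\ge\theta f/2$ with probability at least $1/8$. Some realization of $X$ therefore has
$$R_T^\pi\ge\frac{t\theta f}{16}\ge\frac{\theta fr}{32LN}\ge\frac{\Lambda}{32\sqrt L\,N}.$$

**Case $k<N$.** Here $\mathrm{med}_1(x)\ge\zeta\ge\Lambda$. We find two sets, each of size at least $fM$, at distance at least $r\le T$, with $fr\ge\zeta/(32L)$.

Suppose first that some ball $S_1$ of radius $\zeta/4$ has at least $M/4$ clients. Then the average of $\min\{T,d_x(m,S_1)\}$ is at least $3\zeta/4$. By (3), for some $r\in\mathcal R$ the set $S_2=\{m:d_x(m,S_1)\ge r\}$ satisfies $r|S_2|/M\ge3\zeta/(8L)$. Both sets have size at least $|S_2|/4$, as required.

Otherwise, apply Lemma 2 to $V$ with radius $\zeta/4$. Each resulting set has fewer than $M/4$ clients, and together they have at least $M/2$. They can therefore be merged into two groups of at least $M/8$ clients each. Take $r=\zeta/(4L)$.

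Trim the two sets to the size of the smaller one, and call this size $fM$. Give the clients of $S_j$ the indicator vector of $X_j\subseteq[K]$ as rewards, and give all other clients zero. If $|X_1\cap X_2|=1$, every arm except the common element has gap at least $f$.

Let $N'=N\lceil2/c_0\rceil$. Lemma 1, applied to $\lfloor x/N'\rfloor$, simulates $t\ge r/(2N')$ rounds with at most $c_0K$ bits. One player is assigned at least half of the clients. Let it output a uniformly random one of their first $t$ pulls. By Lemma 3(b), some instance has
$$R_T^\pi\ge tf/6=\Omega(\Lambda/L^4).\qquad∎$$

**Remark.** The bound also holds for temporal and random subgraphs of $G$ that are independent of the rewards, because the graph sequence can be included in the seed.

### 3.1 Instance-dependent

The next result shows that $\Lambda$ is the whole cost of the network, up to logarithmic factors. We use the convention $1/0=\infty$.

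**Theorem 2.** *On every network there is a policy such that, for every instance with bandit feedback,*
$$R_T^\pi=O\left(\min\left\{\sum_{i\ne i^*}\frac{L_T}{M\Delta_i},\ \sqrt{\frac{KTL_T}{M}}\right\}+L^5\Lambda\right).$$

*Proof sketch.* The Appendix contains the full proof. For each arm we draw a stratified sample of clients and connect it by a shallow tree. The definition of $\Lambda$ and the minimax theorem give a distribution over such trees under which all $K$ arms can use the network at once. Every global mean can then be estimated to accuracy $\varepsilon$ with $\tilde O(\Lambda/\varepsilon)$ rounds of communication. During these rounds the average gap is $O(\varepsilon)$, so the communication in each elimination phase costs $\tilde O(\Lambda)$. ∎

**Remark.** When all clients have the same distributions, the network is no stronger than one learner with $MT$ pulls. The instance-dependent term thus has the order of the Lai–Robbins bound, for Bernoulli means bounded away from 0 and 1. The network term stays bounded as $T\to\infty$.

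### 3.2 Mean-gap independent

We can now state the main result.

**Theorem 3.** *For every connected graph, all capacities, and all $K$ and $T$,*
$$\Omega\left(\min\Big\{T,\sqrt{\tfrac{KT}{M}}\Big\}+\frac{\Lambda}{L^4}\right)\le R_T^B\le O\left(\min\Big\{T,\sqrt{\tfrac{KTL_T}{M}}\Big\}+L^5\Lambda\right).$$

*Proof.* The upper bound follows from Theorem 2 and $R_T^B\le T$. Theorem 1 gives the second term of the lower bound.

For the first term, give all clients the same Bernoulli arms. One learner can simulate the network with $n=MT$ pulls, and its regret is $MR_T^\pi$. Its worst-case regret on Bernoulli arms is $\Omega(\min\{n,\sqrt{Kn}\})$ (Auer et al. 2002). ∎

The parameter $\Lambda$ can be evaluated on the usual networks.

**Theorem 4.** *If all capacities are infinite, then $\Lambda=\mathrm{med}_1(0)$, the average distance to the best single vertex, with distances truncated at $T$. For the networks below, $\Lambda=\Theta(\min\{T,\lambda\})$.*

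| Network | $\lambda$ |
|---|---|
| Path or cycle, capacity $B$ | $M+K/B$ |
| Square grid, capacity $B$ | $\sqrt M+K/(B\sqrt M)$ |
| $q\ge2$ equal cliques with unlimited internal capacity, each joined to one central client by a link of capacity $B$ | $1+\min\{\sqrt{KT/(Bq)},\ K/(B\sqrt q)\}$ |

The proof is in the Appendix.

**Remark.** With $q=2$, the regret is $\tilde\Omega(T)$ up to time $K/B$, although the diameter is at most 4 and $M$ may be arbitrarily large. This is a quantitative form of the linear regret that Xu and Klabjan (2023a) found for disconnected graphs.

Now compare $q$ cliques with links of capacity $B$ against two cliques with links of capacity $Bq/2$. The two networks have the same diameter and, up to constants, the same sparsest cut. Yet for $K\ge Bq$, $T\ge K/B$ and large $M$, their regrets are $\tilde\Theta(K/(B\sqrt q))$ and $\tilde\Theta(K/(Bq))$. The terms with $k>1$ in (1) capture this difference.

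### 3.3 Adversarial

Now let an oblivious adversary fix all rewards, and let $r_i(s)=\frac1M\sum_mr_i^m(s)$. Following Yi and Vojnović (2023), we judge a policy by its worst client, whose regret is
$$\max_m\Big(\max_i\sum_sr_i(s)-\mathbb E\sum_sr_{a_s^m}(s)\Big).$$

**Theorem 5.** *On every network, the minimax adversarial regret with full information is*
$$\tilde\Theta\Big(\Lambda+\sqrt{T\min\{D,T\}}\Big).$$

*Proof sketch.* The Appendix contains the full proof. The sampling trees track the cumulative reward of every arm to within $\tilde O(\Lambda)$. These estimates leave only logarithmically many candidates for the perturbed leader. The exact totals of the candidates can be collected in $\tilde O(D)$ rounds. ∎

**Remark.** Distance multiplies $\sqrt T$, whereas limited bandwidth enters additively. For adversarial bandit feedback, Theorems 3 and 5 give the lower bound $\tilde\Omega(\min\{T,\sqrt{KT/M}+\sqrt{DT}+\Lambda\})$. We do not prove a matching upper bound in that setting.

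## 4 Conclusion

We have characterized the stochastic minimax regret of multi-agent MAB, up to logarithmic factors, on every stationary connected network and at every bandwidth. It is the regret of a centralized learner plus one network parameter, which also governs adversarial rewards with full information.

Our policies use the known graph and a shared seed, and we do not claim that they are computationally efficient. Removing these assumptions, closing the logarithmic gaps, and treating adversarial bandit feedback over finite links remain open.

## References

- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Barnea, Lancewicki, Mansour (2024). Individual regret in cooperative stochastic multi-armed bandits. arXiv preprint.
- Braverman, Garg, Ma, Nguyen, Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
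- Chattopadhyay, Langberg, Li, Rudra (2017). Tight network topology dependent bounds on rounds of communication. *SODA*.
- Das Sarma et al. (2012). Distributed verification and hardness of distributed approximation. *SIAM J. Comput.*
- Even-Dar, Mannor, Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Haeupler, Wajc, Zuzic (2020). Network coding gaps for completion times of multiple unicasts. *FOCS*.
- Haeupler, Wajc, Zuzic (2021). Universally-optimal distributed algorithms for known topologies. *STOC*.
- Lai, Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- Leighton, Maggs, Rao (1994). Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*.
- Leighton, Rao (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*.
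- Qiu, Zhang, Cesa-Bianchi (2026). Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404.
- Razborov (1992). On the distributional complexity of disjointness. *Theoret. Comput. Sci.*
- Shamir (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
- Tyurin (2026). Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
- Wang, Hu, Chen, Wang (2020). Distributed bandit learning: near-optimal regret with efficient communication. *ICLR*.
- Woodruff, Zhou (2026). Better bounds for the distributed experts problem. arXiv:2603.09168.
- Xu, Klabjan (2023a). Regret lower bounds in multi-agent multi-armed bandit. arXiv:2308.08046.
- Xu, Klabjan (2023b). Decentralized randomly distributed multi-agent multi-armed bandit with heterogeneous rewards. arXiv:2306.05579.
- Yang, Yang, Jiang, Wan, Zhang (2026). Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334.
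- Yi, Vojnović (2023). Doubly adversarial federated bandits. arXiv:2301.09223.
- Zhu, Zhu, Liu, Liu (2021). Federated bandit: a gossiping approach. arXiv:2010.12763.

## Appendix: Proof of Results in Section 3

A *word* has $O(L_T)$ bits. "With high probability" means except with probability $(KMT)^{-a}$, where $a$ can be made any constant by enlarging the hidden constants.

### Proof of Theorem 2

**Step 1: sampling plans.** Fix an integer $t\in[1,T]$ and a power of two $n$. Let $\delta=\Lambda/t$. The *levels* are $k=1,2,4,\dots,n$, and there are $J=1+\log_2n$ of them. A *plan* has three parts.

1. A hub $h\in V$, a set $W$ with $|W|\ge(1-\delta)M$, and a path with fewer than $t$ edges from each $m\in W$ to $h$.
2. A partition of $W$ into possibly empty strata $U_k$, one for each level, such that $F_k=|U_k|/M\le\delta\sqrt{2k}$ for $k<n$.
3. A rule that assigns to each sample a tree in $G$ that is rooted at $h$, has depth at most $2Jt$, and contains the sampled clients. A *sample* consists of $n_k=\min\{k,\lfloor nF_k\rfloor\}$ independent uniform draws from each $U_k$.

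The usage of edge $e$ by a plan is
$$u_e=P(e\text{ is in the tree})+\frac1M\,\big|\{m\in W:e\text{ is on the path of }m\}\big|.$$

**Lemma 4.** *There is a distribution over plans with $\mathbb Eu_e\le4Jc_et/K$ for every edge $e$.*

*Proof.* There are finitely many plans. By the minimax theorem, it suffices to take any probability vector $y$ on the edges of finite capacity, set the prices $w_e=y_eK/(c_et)$, and find a plan with $\sum_ew_eu_e\le4J$. Edges of infinite capacity get price zero. If all capacities are infinite, use the construction below with $w=0$.

For each level $k$, the slowdown $x_e=\lfloor ktw_e\rfloor$ has cost at most $kK$. Let $Z_k$ attain $\mathrm{med}_k(x)\le\sqrt k\Lambda$. Call $m$ *$k$-covered* if $d_x(m,Z_k)<t$. By Markov's inequality, at most a fraction $\delta\sqrt k$ of the clients is not $k$-covered.

A $k$-covered client has a shortest path $P_k(m)$ to $Z_k$ with fewer than $t$ edges. Since $w_e\le(1+x_e)/(kt)$, this path has price at most $1/k$.

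Let $h$ be the vertex in $Z_1$. Let $W$ be the set of 1-covered clients, with the paths $P_1(m)$. Put $m$ in $U_k$ if $k$ is the largest level such that $m$ is covered at every level up to $k$. For $k<n$, the members of $U_k$ are not $2k$-covered, so $F_k\le\delta\sqrt{2k}$.

To connect a sample, process the levels from $n$ down to 1. The *carriers* at level $k$ are the clients drawn from $U_k$, together with the survivors from level $2k$. All of them are covered at every level up to $k$. Add the path $P_k(m)$ for each carrier $m$. For each vertex of $Z_k$ that is reached, keep one of its carriers as a survivor.

Level $k$ has at most $k$ survivors and at most $3k$ carriers, so it adds price at most 3. In the added subgraph, every carrier is within $2t$ edges of a survivor, and the carriers of level 1 are within $t$ edges of $h$. Hence all sampled clients are within $2Jt$ edges of $h$. Connect them to $h$ by a shortest-path tree inside this subgraph. We obtain $\sum_ew_eu_e\le3J+1\le4J$. ∎

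Given a plan, let every draw pull arm $i$ once. Let $\hat\mu_i$ be the sum of the observed rewards, where a draw from $U_k$ has weight $F_k/n_k$. The clients outside $W$ and the strata with $n_k=0$ cause a bias of at most $\delta+J/n$.

If $n_k=\lfloor nF_k\rfloor\ge1$, then $F_k^2/n_k\le2F_k/n$. If $n_k=k<\lfloor nF_k\rfloor$, then $k<n$ and $F_k^2/n_k\le2\delta^2$. So the squared weights sum to at most $2J\delta^2+2/n$, and Hoeffding's inequality gives
$$P\Big(|\hat\mu_i-\mu_i|>\delta+\frac Jn+z\Big)\le2\exp\Big(-\frac{z^2}{J\delta^2+1/n}\Big).\tag{4}$$

Each client is drawn at most $n/M$ times in expectation. Suppose $K'$ arms are sampled independently, and let $Y_m$ be the number of pulls requested from client $m$. Given the plans, $Y_m$ is a sum of independent indicators, so
$$\mathbb E\max_mY_m\le\ln\sum_m\mathbb Ee^{Y_m}\le\ln M+2K'n/M.\tag{5}$$

**Step 2: scheduling.** A *job* sends one word along a path, sends one word down a tree, or sums words up a tree. Its depth is at most $2Jt$.

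**Lemma 5.** *Let $J=O(L_T)$. Suppose $K$ jobs have independent routes determined by the seed, and each uses edge $e$ with probability at most $8Jc_et/K$. With high probability, all of them finish within $O(tL_T^3)$ rounds.*

*Proof.* On its own, a job takes at most $2Jt$ steps and uses each of its edges once. Delay each job by an independent uniform number of steps in $\{1,\dots,Jt\}$.

The number of words on edge $e$ in a given step is then a sum of independent indicators with mean at most $8c_e$. By Chernoff and union bounds, with high probability it is $O(c_eL_T)$ for all edges and steps. So $O(L_T^2)$ rounds per step suffice. The timetable is public, so the words need no headers. ∎

**Step 3: the policy for $T\le(KM)^2$.** Here $L_T=O(L)$. Let $C_1$ be a large constant. In phase $p=1,2,\dots$, set
$$\varepsilon_p=2^{-p},\qquad t=\lceil C_1L\Lambda/\varepsilon_p\rceil,$$
and let $n$ be the least power of two that is at least $C_1L/\varepsilon_p^2$.

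Each client holds a *default arm*, initially arm 1, which it pulls whenever no other pull is requested. If $t>T$, the phase is not run, and the clients keep their defaults until the end. Thus $O(L)$ phases are run. In each of them $n\le8T^2$, $J=O(L)$, and $\delta\le\varepsilon_p/(C_1L)\le\varepsilon_p/2\le1/4$.

In every phase, each arm independently draws a plan from Lemma 4 and a sample, using the seed. Let the coordinator $o$ be a vertex attaining $\mathrm{med}_1(0)$. At most a fraction $\delta$ of the clients is at distance $t$ or more from $o$. So every set $W$ contains a client within distance $t$ of $o$, and every hub is within distance $2t$ of $o$.

All paths and trees therefore lie in the *zone* of the phase, which is the set of clients within distance $4Jt$ of $o$. The zones grow with $p$. Within the zone, $o$ can announce a word, or collect a maximum or a sum, in $O(tL^2)$ rounds. Idle links carry zeros, and announcements start with a one.

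Initially all arms are active. The status of an arm is held by its current hub. A phase has five steps.

1. The coordinator announces the starting time to the zone.
2. For $p\ge2$, the status of each arm passes from its old hub to its new hub. It travels along the two plans' paths through a relay, drawn uniformly from the intersection of their sets $W$. In every phase, the status is then sent down the new tree.
3. The coordinator collects and announces the number $K_p$ of active arms and the largest number of pulls requested from a client by the active arms. If $K_p\ge2$, that many rounds are set aside for these pulls. If $K_p=1$, the pulls are skipped and the remaining arm receives estimate zero.
4. Each client rounds its contribution to $\hat\mu_i$ to a multiple of $\varepsilon_p/(4M)$. The contributions are summed up the trees.
5. The coordinator collects and announces the largest estimate among the active arms, together with its arm. The zone adopts this arm as its default. The hubs deactivate all arms whose estimates are more than $2\varepsilon_p$ below the largest.

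The intersection used for the relay has at least $M/2$ clients. So each relay path uses $e$ with probability at most twice the expected usage of its plan. Lemma 5 therefore applies, in turn, to the old paths, the new paths, the downward pass and the upward pass. Apart from the requested pulls, the phase lasts $O(tL^3)$ rounds.

With high probability all schedules succeed. At a cost of $O(1)$ in regret, we may therefore analyze the process in which all words are delivered. In that process, the active set at the start of a phase is independent of the plans and samples of that phase.

Apply (4) with $z=\varepsilon_p/2$. For large $C_1$, the bias and the rounding error are each at most $\varepsilon_p/4$, and the exponent has magnitude $\Omega(C_1L)$. So with high probability, in every phase with $K_p\ge2$, all estimates of active arms are accurate to within $\varepsilon_p$. Failures cost $O(1)$.

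Suppose all earlier estimates are accurate. Then $i^*$ is active in phase $p$, and every active arm has gap at most $4\varepsilon_{p-1}=8\varepsilon_p$. The same bound holds for the defaults in the previous zone. At most a fraction $\varepsilon_p$ of the clients lies outside that zone. Each round of phase $p$ therefore costs at most $9\varepsilon_p$, and this is trivial for $p=1$.

By (5), the conditional expected cost of the phase is
$$O\Big(L^4\Lambda+\mathbf 1\{K_p\ge2\}\frac{K_pL}{M\varepsilon_p}\Big).\tag{6}$$
A final phase that is not run lasts fewer than $t$ rounds, so it costs $O(L\Lambda)$.

The first terms in (6) sum to $O(L^5\Lambda)$. When $K_p\ge2$, we have $K_p\le2|\{i\ne i^*:\Delta_i\le8\varepsilon_p\}|$. The second terms therefore sum to $O(\sum_{i\ne i^*}L/(M\Delta_i))$.

Alternatively, let $\varepsilon=\sqrt{KL/(MT)}$. The phases with $\varepsilon_p\le\varepsilon$ cost at most $9\varepsilon T$ in total. The second terms of the other phases sum to $O(KL/(M\varepsilon))$. This proves both bounds for $T\le(KM)^2$.

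**Step 4: longer horizons.** Run the policy above with horizon $T_0=(KM)^2$, and let $R_0$ be its regret. Since $\Lambda$ is nondecreasing in the horizon, $R_0$ satisfies the claimed bound.

Then reactivate all arms and repeat the elimination, now with the active set known to everyone. In phase $p$, draw $n=\lceil C_1L_T/\varepsilon_p^2\rceil$ clients uniformly and independently for each active arm, and average one reward per draw. Round the contributions as before. Sum them and announce the results along a spanning tree, one arm at a time, which takes $O(KM(L+p))$ rounds. Once a single arm remains, pull it until the end.

By Hoeffding's inequality, with high probability all estimates are accurate to within $\varepsilon_p$. During the pulling periods, idle clients pull any active arm. By (5) and the summations above, these periods cost $O(L)$ plus a constant times the minimum in the theorem.

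The communication periods of the phases $p\le2L$ last $O(KML^2)=O(T_0)$ rounds in total. In each such round, every client repeats a uniformly random one of its first $T_0$ pulls. This costs $R_0/T_0$ per round, and so $O(R_0)$ in total.

In later communication periods, clients pull any active arm. This costs $O\big(\sum_{p>2L}2^{-p}KM(L+p)\big)=O(1)$. ∎

### Proof of Theorem 4

If all capacities are infinite, only $x=0$ is feasible. The claim then follows from $\mathrm{med}_k(0)\le\mathrm{med}_1(0)$.

**Upper bounds.** Let $k<M$, and partition $V$ into at most $k$ parts. Route a uniform client to a uniform member of its part, using at most $\ell$ edges. Suppose each edge of finite capacity is used with probability at most $\pi$. Choosing a uniform center in each part shows that
$$\mathrm{med}_k(x)\le\min\{T,\ \ell+\pi kK/B\}\qquad\text{whenever }\mathrm{cost}(x)\le kK.$$

- On a path or cycle, $k$ nearly equal arcs give $\ell\le M$ and $\pi=O(1/k)$.
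- On the grid, use $\lfloor\sqrt k\rfloor^2$ nearly equal rectangles, and route along a row and then a column. This gives $\ell\le2\sqrt M$ and $\pi=O(1/\sqrt{kM})$.
- For the cliques with $k\le q$, a single part gives $\ell\le4$ and $\pi\le2/q$. For $k>q$, using the cliques and the central client as the parts gives $\ell\le1$ and $\pi=0$.

Divide by $\sqrt k$ to obtain the table. For the last row, use $\min\{T,\alpha k\}/\sqrt k\le\min\{T,\sqrt{\alpha T},\alpha\sqrt q\}$ for $k\le q$, with $\alpha=2K/(Bq)$.

**Lower bounds.** We always have $\Lambda\ge\mathrm{med}_1(0)$. Next, let $|S|\le M/2$, and let $c(S)$ be the total capacity of the edges leaving $S$. Slowing each of these edges by $\lfloor K/c(S)\rfloor$ gives
$$\Lambda\ge\frac{|S|}{M}\min\Big\{T,\frac{K}{c(S)}\Big\}.$$
With a bisection, these two bounds settle the first two rows.

For the cliques, let $k\le q/2$ and slow each of the $q$ links by $\lfloor kK/(Bq)\rfloor$. Any $k$ centers miss at least half of the cliques, so
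$$\Lambda\ge\frac{\min\{T,\ kK/(Bq)\}}{3\sqrt k}.$$
Take the integer $k\in[1,q/2]$ that is closest to $TBq/K$. ∎

### Proof of Theorem 5

**Lower bound.** The instances of Theorem 1 are oblivious, which gives the term $\Lambda$.

For the other term, take two clients at distance $D$. For one of them, say $u$, a set $S$ of at least $M/2$ clients lies at distance at least $\lceil D/2\rceil$. Divide time into blocks of $h=\min\{T,\lceil D/2\rceil\}$ rounds. In each complete block, a fresh fair coin decides which of arms 1 and 2 pays 1 on $S$. All other rewards are zero.

The pulls of $u$ in a block are independent of that block's coin. Its expected regret is therefore $\Omega(h\sqrt{\lfloor T/h\rfloor})=\Omega(\sqrt{hT})$.

**Upper bound.** Round all rewards to multiples of $1/T$, which changes the regret by at most 2. Let $S_i(s)=\sum_{s'\le s}r_i(s')$. Put $t_0=\lceil4\Lambda\rceil$. We may assume $t_0\le T$, since otherwise the bound is trivial.

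The *scales* are the numbers $t=2^jt_0\le T$, for $j\ge0$. Share the rounds cyclically among $O(L_T)$ channels, one for each scale and one for choosing arms.

*Tracking the totals.* Let $n$ be the power of two in $[T^2,2T^2)$. For each arm and each scale, independently draw one plan from Lemma 4 and one sample. Since $\sum_t\Lambda/t\le1/2$, the sets $W$ of an arm have at least $M/2$ clients in common. Draw the arm's *keeper* uniformly from them.

By Lemma 5, the channel of scale $t$ can deliver one weighted sum for every arm, through its hub to its keeper, within $\gamma t$ rounds. Here $\gamma=O(L_T^4)$ is an integer, at least 2, and is the same for all scales.

At scale $t$, divide time into windows of length $\gamma t$. During each window, deliver the estimated total rewards of the previous window, with contributions rounded to multiples of $1/M$. The rewards are independent of the samples, so (4) applies to the local window averages. With high probability, every window total has error at most $\gamma t\cdot O(L_T\Lambda/t)=O(\gamma L_T\Lambda)$.

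After round $s$, the delivered windows of scale $t$ cover the first
$$b_t=\gamma t\max\{0,\lfloor s/(\gamma t)\rfloor-1\}$$
rounds. We have $0\le b_t-b_{2t}\le3\gamma t$ and $s-b_{t_0}\le2\gamma t_0$, and $b_t=0$ at the largest scale. Thus $O(L_T)$ disjoint delivered windows cover all of the first $s$ rounds except at most the last $2\gamma t_0$. So at all times, keeper $i$ knows $S_i(s)$ to within $A-1$, for some $A=O(L_T^6\Lambda)$.

*Choosing arms.* Divide time into blocks of $H=O(DL_T^3)$ rounds, and let $\eta=\min\{1/A,1/\sqrt{HT}\}$. Pull arm 1 in the first block. During the block that starts after round $s$, the clients find the maximizer of the score $S_i(s)+g_i/\eta$, where the $g_i$ are fresh standard Gumbel variables from the seed. All clients pull this arm throughout the next block.

To find it, each keeper rounds its approximate score to an integer, so its error is at most $A$. With high probability these integers fit in one word. Repeated maximum computations on a breadth-first tree select the $O(L_T)$ arms with the largest approximate scores. Their exact totals are then summed along the same tree, and the winner is announced. This fits within $H$ rounds.

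Any arm ranked above the true maximizer has a true score within $2A\le2/\eta$ of the maximum. It remains to show that there are only $O(L_T)$ such arms.

The variables $Y_i=e^{-\eta S_i(s)-g_i}$ are independent exponentials with rates $w_i=e^{\eta S_i(s)}$. Condition on their minimum $y$ and on its index. Each other $Y_i$ is then at most $e^2y$ independently, with probability at most $7w_iy$. The variable $y\sum_iw_i$ is a standard exponential, so it is $O(L_T)$ with high probability. A Chernoff bound gives the claim.

The true maximizer equals $i$ with probability proportional to $e^{\eta S_i(s)}$. Apart from failures that cost $O(1)$, every client therefore runs exponential weights with a delay of at most $2H$ rounds. The delay changes each distribution by $O(\eta H)$ in total variation. By the standard bound $(\ln K)/\eta+\eta T$ for exponential weights without delay, every client has regret
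$$O\Big(\frac{\ln K}{\eta}+\eta HT\Big)=\tilde O\big(\Lambda+\sqrt{DT}\big).$$
The regret is also at most $T$, which completes the proof. ∎
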